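\documentclass[10pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\xc}{\operatorname{xc}}
\newcommand{\dg}{\operatorname{dg}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}
\title{A Degeneracy Gap for Extensions of the Assignment Polytope and its Application to Graph Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Each vertex of the $n\times n$ assignment polytope lies on $n-1$ more facets than a non-degenerate vertex would. When a convex function is to be maximized this degeneracy can be removed by a perturbation, but the perturbation has to be matched to the objective. We ask whether the degeneracy can be removed, or at least reduced, for all objectives at once, by passing to a polytope that projects exactly onto the assignment polytope. We show that reducing it by just one, from $n-1$ to $n-2$, raises the number of facets from $n^2$ to at least $(n+1)!/2^n$. More generally, for every $k\le n-2$ we determine the least number of facets of an extension of degeneracy at most $k$, to within a factor $e^{O(n^{2/3})}$. The proof rests on a sharp count of the permutations that are transversal to a given subspace. We also determine, up to a lower order term in the exponent, how often a small inner approximation of low degeneracy can solve a randomly relabeled instance of Graph Matching.
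\end{abstract}

\section{Introduction}
This note concerns the degeneracy of the assignment polytope $P_n$, the set of $n\times n$ doubly stochastic matrices. Graph Matching and the Quadratic Assignment Problem can be posed as the maximization of a convex function over $P_n$, and classical methods for such problems \cite{Tuy}, \cite{FalkHoffman} are designed for non-degenerate polytopes. For $n\ge3$, however, $P_n$ has dimension $(n-1)^2$ while each of its vertices lies on $(n-1)^2+(n-1)$ facets. We say that it has \emph{degeneracy} $n-1$.

Byrnes \cite{Byrnes} avoids this difficulty by solving a ``surrogate problem'' over a perturbed polytope of the kind studied by Orden \cite{Orden} and Liu \cite{Liu}. He bounds the perturbation so that an optimal basis of the surrogate is optimal for the original problem. The bound depends on the objective, and he shows by example that a perturbation can be too large for a given objective. It is natural to look for a surrogate that needs no such tuning. This amounts to an \emph{extension} of $P_n$, that is, a polytope which some affine map takes onto $P_n$. The simplex with $n!$ vertices is a non-degenerate extension, but it is useless in practice. How much of the degeneracy can an extension of reasonable size remove?

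Earlier work addresses the two ends of the scale. With no restriction on degeneracy, Fiorini, Kaibel, Pashkovich and Theis \cite{FKPT} showed that $P_n$ is a smallest extension of itself for $n\ge 4$. At the other end, Kaibel and Walter \cite{KW} introduced the study of extensions with no degeneracy at all. They proved that for hypersimplices, for many flow polytopes and for the perfect matching polytopes of complete graphs such an extension needs one facet for each vertex. Their method uses the fact that the faces containing a vertex of a simple polytope form a Boolean lattice, which fails as soon as any degeneracy is allowed. For extensions of $P_n$ of degeneracy between $1$ and $n-2$ we know of no earlier lower bound beyond $n^2$.

Here we treat the whole range, and find that there is no gradual trade-off between size and degeneracy. An extension that is less degenerate than $P_n$, \emph{even by one}, has at least $(n+1)!/2^n$ facets. For each degeneracy $k\le n-2$ we prove an explicit lower bound and construct an extension that meets it to within a factor $e^{O(n^{2/3})}$ (Thm.~\ref{gap}). The obstruction is global, since the degeneracy of any one vertex can be lowered at polynomial cost.

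Finally, we turn to Graph Matching and drop the requirement of exactness, allowing a surrogate that covers only part of $P_n$. We show that a small surrogate of degeneracy at most $\alpha n$, with $\alpha<1$, misses almost every permutation, and we find the exact exponent.

\section{Exact Surrogates and the Degeneracy Gap Theorem}
\subsection{The Birkhoff Polytope and its Extensions}
Let $f:\RR^{n\times n}\to\RR$ be convex, let $Q$ be a polytope of positive dimension, and let $\pi$ be an affine map from $Q$ to $\RR^{n\times n}$. We compare the two convex maximization problems
\begin{equation*}
\begin{array}{lllclll}
\text{(I)}&\text{maximize}& f(x) &\qquad\qquad& \text{(II)}&\text{maximize}& f(\pi(y))\\
&\text{subject to}& x\in P_n && &\text{subject to}& y\in Q.
\end{array}
\end{equation*}
We write $X_\sigma$ for the matrix of a permutation $\sigma$, with ones in the positions $(i,\sigma(i))$, and we say that a matrix is \emph{supported on} $\sigma$ if it vanishes in all other positions. Two known results will be used.

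\begin{thm}[Birkhoff--von Neumann Theorem]
The vertices of $P_n$ are the matrices $X_\sigma$.
\end{thm}
\begin{proof}
See \cite{Birkhoff}.
\end{proof}

\begin{thm}[Fiorini, Kaibel, Pashkovich and Theis]
\label{fkpt}
For $n\ge4$ every extension of $P_n$ has at least $n^2$ facets.
\end{thm}
\begin{proof}
See \cite{FKPT}, Prop.~5.10.
\end{proof}

Call (II) an \emph{exact surrogate} if, for every convex $f$, the map $\pi$ takes each maximizer of (II) to a maximizer of (I). This holds if and only if $\pi(Q)=P_n$. Sufficiency is clear. For necessity, the choice $f=0$ gives $\pi(Q)\subseteq P_n$, and the choice $f(x)=\sum_i x_{i\sigma(i)}$ gives $X_\sigma\in\pi(Q)$. Thus exact surrogates and extensions are the same thing.

For a vertex $w$ of $Q$, define
\[
\dg(w)=(\text{number of facets of $Q$ containing }w)-\dim Q,
\]
and let the degeneracy $\dg(Q)$ be the maximum of $\dg(w)$ over all vertices.\footnote{In a standard form description without redundant inequalities, $\dg(w)$ is the number of basic variables that vanish at $w$. Redundant inequalities can only increase that number.} Our object of study is
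\[
\xc_k(P_n)=\text{the least number of facets of an extension $Q$ of $P_n$ with }\dg(Q)\le k .
\]
By Thm.~\ref{fkpt}, $\xc_k(P_n)=n^2$ when $n\ge4$ and $k\ge n-1$. To bound the degeneracy of explicit extensions we use the following observation.

\begin{lem}
\label{standard}
Suppose that $Q=\{y\in\RR^N \mid Ay=h,\ y\ge0\}$ is bounded and contains a point with all coordinates positive, and that $\operatorname{rank}A\le \rho$. Then $Q$ has at most $N$ facets, and a vertex with $p$ positive coordinates has degeneracy at most $\rho-p$.
\end{lem}
\begin{proof}
We have $\dim Q=N-\operatorname{rank}A\ge N-\rho$. Each facet is obtained by setting some coordinate to zero, so the vertex lies on at most $N-p$ facets.
\end{proof}

There is no general reason why degeneracy should survive in small extensions. The $d$-dimensional cross-polytope has degeneracy $2^{d-1}-d$, yet it is the image of a simplex with $2d$ facets. The next example shows that for $P_n$, too, some degeneracy can be removed cheaply.

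\begin{example}
\label{local}
Let $1\le m\le n-1$ and $S=\{1,\ldots,m\}$, and view permutations as directed graphs on $\{1,\ldots,n\}$. A \emph{segment} is either a directed cycle inside $S$, or a walk $i_0\to\cdots\to i_p$ with $p\ge1$ whose ends lie outside $S$ and whose interior nodes are distinct elements of $S$. There are at most $e\,m!\,((n-m)^2+1)\le e\,n^2m!$ segments. Cutting a permutation at the nodes outside $S$ splits it into segments, and every segment arises in this way.

Let $X_W$ be the adjacency matrix of the segment $W$, put $\pi(y)=\sum_W y_WX_W$, and let $Q$ consist of those $y\ge0$ for which all row and column sums of $\pi(y)$ equal $1$. Then $Q$ is an extension of $P_n$, and averaging over all permutations gives a point of $Q$ with positive coordinates. For $i\in S$ the equations of row $i$ and column $i$ coincide. Also, the row equations outside $S$ have the same sum as the column equations outside $S$. So the rank is at most $2n-m-1$. The only point of $Q$ that maps to the identity matrix consists of $n$ loops. It is a vertex, and by Lem.~\ref{standard} its degeneracy is at most $n-1-m$.
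\end{example}

Taking $m=1$, we see that a lower bound for $\xc_{n-2}(P_n)$ cannot come from examining one vertex of $P_n$. We have to compare all of them.

\subsection{Permutations Transversal to a Subspace}
Let $R$ and $C$ be the sets of rows and columns, so $|R|=|C|=n$. We measure the failure of a matrix to have equal row and column sums in the space
\[
H=\Big\{(r,c)\in\RR^R\times\RR^C \;\Big|\; \textstyle\sum_i r_i=\sum_j c_j\Big\}\Big/\,\RR(\one,\one),\qquad \dim H=2n-2 .
\]
For a matrix $G$ with row sums $r$ and column sums $c$, let $\partial G\in H$ be the class of $(r,c)$. The map $\partial$ is linear and vanishes on $P_n$.

For $i\in R$ and $j\in C$, let $z_{ij}\in H$ be the class of the pair of unit vectors $(e_i,e_j)$, and let $\varphi_{ij}(r,c)=r_i-c_j$, which is a well-defined functional on $H$. To a permutation $\sigma$ we attach the $(n-1)$-dimensional subspace
\[
U_\sigma=\{\partial G \mid G\text{ is supported on }\sigma\}=\{u\in H \mid \varphi_{i\sigma(i)}(u)=0\text{ for all }i\}.
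\]
We call $\sigma$ \emph{transversal} to a subspace $L\subseteq H$ if $L\cap U_\sigma=0$. For $0\le k\le n-1$ set
\begin{equation}
\label{gdef}
a=\Big\lfloor \frac{k+1}{2}\Big\rfloor,\qquad b=\Big\lceil \frac{k+1}{2}\Big\rceil,\qquad g(n,k)=\frac{(n-a)!\,(n-b)!}{(n-k-1)!}.
\end{equation}
The number of $n\times n$ permutation matrices that vanish on a given $p\times q$ block, where $p+q\le n$, is $(n-p)!\,(n-q)!/(n-p-q)!$. So $g(n,k)$ counts those that vanish on an $a\times b$ block.

\begin{prop}
\label{transversal}
If $L\subseteq H$ has dimension $k\le n-1$, then at least $g(n,k)$ permutations are transversal to $L$.
\end{prop}
\begin{proof}
We use induction on $n$. For $k=0$ all $n!=g(n,0)$ permutations are transversal, which also covers $n=1$. So let $n\ge2$ and $1\le k\le n-1$, and note that $0\ne L\ne H$. Put $\gamma=g(n-1,k-1)$. From \eqref{gdef} and $a+b=k+1$ we get
\begin{equation}
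\label{rec}
g(n,k)=(n-a)\,\gamma,\qquad g(n-1,k)=\Big(1-\frac{a}{n-b}\Big)\gamma .
\end{equation}
Here $n-b\ge 1$, and the second identity remains true for $k=n-1$ if we read $g(n-1,n-1)$ as $0$.

Call a position $(i,j)$ \emph{red} if $z_{ij}\in L$, and \emph{blue} if $\varphi_{ij}$ vanishes on $L$. A position may have both colors or neither.

\emph{Step 1: fixing one entry.} Suppose that $(i,j)$ is not red. Let $H'$ be the space defined like $H$ from $R\setminus\{i\}$ and $C\setminus\{j\}$. Deleting the coordinates $r_i$ and $c_j$ defines a linear map $\theta:\ker\varphi_{ij}\to H'$ with kernel $\RR z_{ij}$. Since $z_{ij}\notin L$, this map is injective on $L\cap\ker\varphi_{ij}$. Hence $L'=\theta(L\cap\ker\varphi_{ij})$ has dimension $k$ if $(i,j)$ is blue, and $k-1$ if it is not.

Let $\sigma(i)=j$, and let $\sigma'$ be the restriction of $\sigma$ to the other rows. Then $U_\sigma\subseteq\ker\varphi_{ij}$ and $\theta(U_\sigma)=U_{\sigma'}$. So if $\sigma'$ is transversal to $L'$, then $\sigma$ is transversal to $L$. By induction, the number of transversal permutations with $\sigma(i)=j$ is at least $g(n-1,k)$ if $(i,j)$ is blue, and at least $\gamma$ if it is not.

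\emph{Step 2: positions of one color.} Fix a color and a position $(i,j)$ of that color. Let $J$ be the set of columns in which row $i$ has that color, and let $I$ be the set of rows in which column $j$ has that color. Consider the $|I|+|J|-1$ positions $(p,q)$ in $(\{i\}\times J)\cup(I\times\{j\})$. The vectors $(e_p,e_q)$ for these positions are linearly independent in $\RR^R\times\RR^C$, and so are the vectors $(e_p,-e_q)$.

If $I=R$ and $J=C$, then the corresponding $z_{pq}$ span $H$ and the corresponding $\varphi_{pq}$ span the dual of $H$. This would give $L=H$ in the red case and $L=0$ in the blue case, so it does not occur. Hence there is a coordinate in which all of the vectors $(e_p,\pm e_q)$ vanish, and neither $(\one,\one)$ nor $(\one,-\one)$ is in their span. It follows that the $z_{pq}$ are independent in $H$ and that the $\varphi_{pq}$ are independent on $H$. Therefore
\begin{align*}
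\text{red:}\quad &|I|+|J|-1\le k, &&\text{so } \min(|I|,|J|)\le a;\\
\text{blue:}\quad &|I|+|J|-1\le 2n-2-k, &&\text{so } \min(|I|,|J|)\le n-b.
\end{align*}

\emph{Step 3: choosing a line.} Rows and columns play symmetric roles. Suppose first that there is a red position. By Step 2 we may assume that some row $i$ contains a red position $(i,j)$ and has at most $a$ red positions in all. For $j'\neq j$ we have $\varphi_{ij'}(z_{ij})=1$, so $(i,j')$ is not blue. Thus at least $n-a$ positions in row $i$ have neither color. By Step 1 there are at least $(n-a)\gamma=g(n,k)$ transversal permutations.

Suppose now that there is no red position. By Step 2 (or trivially, if there is no blue position either) we may assume that some row has $t\le n-b$ blue positions. By Step 1 and \eqref{rec}, the number of transversal permutations is at least
\[
(n-t)\,\gamma+t\Big(1-\frac{a}{n-b}\Big)\gamma=\Big(n-\frac{ta}{n-b}\Big)\gamma\ge(n-a)\,\gamma=g(n,k).\qedhere
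\]
\end{proof}

The bound is attained for all $n$ and $k$. Indeed, for $k\ge1$ let $L$ be spanned by the $z_{ij}$ in an $a\times b$ block. Then $\dim L=k$, and if $X_\sigma$ has a one in the block then $\sigma$ is not transversal to $L$.

\subsection{The Degeneracy Gap Theorem}
Let $Q$ be a polytope with $N$ facets and suppose that $\pi(Q)\subseteq P_n$. Write $Q=\{y \mid s_\ell(y)\ge0,\ \ell=1,\ldots,N\}$, where $s_\ell$ is an affine function on the affine hull of $Q$ that vanishes on the $\ell$th facet. Since $Q$ is bounded and has positive dimension, Farkas' lemma shows that every affine function that is non-negative on $Q$ is a non-negative combination of the $s_\ell$. Applying this to each entry of $\pi$, as in the factorization theorem of Yannakakis \cite{Yannakakis}, we obtain non-negative matrices $G_1,\ldots,G_N$ with
\begin{equation}
\label{factor}
\pi(y)=\sum_{\ell=1}^N s_\ell(y)\,G_\ell .
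\end{equation}
We fix such matrices, call them the \emph{pieces} of $Q$, and put
\[
L(Q)=\operatorname{span}\{\partial G_1,\ldots,\partial G_N\}\subseteq H .
\]
The next result ties the degeneracy at every permutation to this one subspace.

\begin{prop}
\label{pieces}
Suppose that $X_\sigma\in\pi(Q)$.
\begin{enumerate}[(a)]
\item Some vertex of $Q$ maps to $X_\sigma$.
\item For every row $i$, some piece is supported on $\sigma$ and is positive in position $(i,\sigma(i))$.
\item Every vertex $w$ with $\pi(w)=X_\sigma$ satisfies $\dg(w)\ge\dim L(Q)-\dim\big(L(Q)\cap U_\sigma\big)$.
\end{enumerate}
\end{prop}
\begin{proof}
Since $X_\sigma$ is a vertex of $P_n$, its preimage is a non-empty face of $Q$, which gives (a). Let $w$ be a vertex of this face. By \eqref{factor} and non-negativity, every piece $G_\ell$ with $s_\ell(w)>0$ is supported on $\sigma$, and a positive combination of these pieces equals $X_\sigma$. This gives (b).

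For (c), let $T=\{\ell \mid s_\ell(w)=0\}$. The functions $s_\ell$ with $\ell\in T$ have $w$ as their only common zero, so they span a space of dimension $\dim Q$. The linear dependencies among them therefore form a subspace $D\subseteq\RR^T$ of dimension $|T|-\dim Q=\dg(w)$.

Let $\varphi$ be a functional on $H$ that vanishes on $U_\sigma$. For $\ell\notin T$ we have $\partial G_\ell\in U_\sigma$, and so for all $y\in Q$
\[
0=\varphi\big(\partial\pi(y)\big)=\sum_{\ell\in T}\varphi(\partial G_\ell)\,s_\ell(y).
\]
Thus $\varphi\mapsto(\varphi(\partial G_\ell))_{\ell\in T}$ maps the annihilator of $U_\sigma$ into $D$. The kernel of this map is the annihilator of $U_\sigma+L(Q)$, so its rank is $\dim(U_\sigma+L(Q))-\dim U_\sigma$. This is the right hand side of (c).
\end{proof}

The subspace that attains the bound of Prop.~\ref{transversal} suggests a construction. We keep ordinary variables inside an $a\times b$ block and list all possibilities for the rest of the matrix.

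\begin{prop}
\label{upper}
For $0\le k\le n-2$,
\[
\xc_k(P_n)\le ab+g(n,k)\sum_{p=0}^{a}\binom ap\binom bp\frac{(n-k-1)!}{(n-k-1+p)!}.
\]
\end{prop}
\begin{proof}
Fix $I\subseteq R$ and $J\subseteq C$ with $|I|=a$ and $|J|=b$. Let $\mathcal M$ be the set of matrices obtained from permutation matrices by setting the entries in $I\times J$ to zero, and let $F_{ij}$ be the matrix with a single one in position $(i,j)$. Introduce non-negative variables $y_{ij}$ for $(i,j)\in I\times J$ and $y_M$ for $M\in\mathcal M$, and put
\[
\pi(y)=\sum_{(i,j)\in I\times J}y_{ij}F_{ij}+\sum_{M\in\mathcal M}y_MM .
\]
Define $Q$ by the equation $\sum_M y_M=1$, together with the $a+b$ equations saying that the rows in $I$ and the columns in $J$ of $\pi(y)$ sum to $1$. Each $M$ has exactly one $1$ in every other row and column, so $\pi(Q)\subseteq P_n$. Every permutation matrix lies in $\pi(Q)$, so $Q$ is an extension. It is bounded, and averaging over all permutations gives a point with positive coordinates.

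Each $M\in\mathcal M$ has the same number $p$ of zero rows as of zero columns, and these lie in $I$ and $J$. Hence the total of the rows in $I$ minus the total of the columns in $J$ is $a-b$ for each $M$, and $0$ for each $F_{ij}$. This is a dependency among the $a+b+1$ equations, so their rank is at most $a+b=k+1$. Every point of $Q$ has a positive coordinate, and Lem.~\ref{standard} gives $\dg(Q)\le k$.

It remains to count $\mathcal M$. After choosing the $p$ zero rows and the $p$ zero columns, we must choose a permutation matrix of order $n-p$ that vanishes on an $(a-p)\times(b-p)$ block. There are $(n-a)!\,(n-b)!/(n-k-1+p)!$ of these, and summing over $p$ gives the stated bound.
\end{proof}

We can now prove the main result.

\begin{thm}[Degeneracy Gap Theorem]
\label{gap}
Let $n\ge 3$ and $0\le k\le n-2$, and let $g(n,k)$ be as in \eqref{gdef}. Then
\[
g(n,k)\;\le\;\xc_k(P_n)\;\le\; g(n,k)\,\exp\Big(\min\Big\{\frac{k+1}{\sqrt{n-k}},\;2(k+1)^{2/3}\Big\}\Big)+\frac{(k+1)^2}{4}.
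\]
\end{thm}
\begin{proof}
Let $Q$ be an extension of $P_n$ with $\dg(Q)\le k$. We claim that $\dim L(Q)\le k$. If not, $L(Q)$ contains a subspace $L_0$ of dimension $k+1$. As $k+1\le n-1$, Prop.~\ref{transversal} provides a permutation $\sigma$ transversal to $L_0$. Then $L(Q)\cap U_\sigma$ has codimension at least $k+1$ in $L(Q)$. By Prop.~\ref{pieces}(a) and (c), $Q$ has a vertex of degeneracy at least $k+1$, a contradiction.

Now apply Prop.~\ref{transversal} a second time, to a $k$-dimensional subspace containing $L(Q)$. It shows that at least $g(n,k)$ permutations $\sigma$ are transversal to $L(Q)$. For each of them, Prop.~\ref{pieces}(b) gives a non-zero piece $G_\ell$ supported on $\sigma$. Then $\partial G_\ell\in L(Q)\cap U_\sigma=0$, so all row sums of $G_\ell$ are equal and $G_\ell$ is a positive multiple of $X_\sigma$. Different permutations give different pieces, and so $Q$ has at least $g(n,k)$ facets.

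For the upper bound we estimate the sum in Prop.~\ref{upper}. We have $\binom ap\binom bp\le (ab)^p/(p!)^2$, and the quotient of factorials is at most $(n-k)^{-p}$ and also at most $1/p!$. For $x\ge0$ and any integer $d\ge 1$ we have $\sum_p (x^p/p!)^d\le e^{dx}$. Taking $d=2$ and $d=3$, the sum is at most $\exp(2\sqrt{ab/(n-k)})$ and at most $\exp(3(ab)^{1/3})$. The result follows from $ab\le(k+1)^2/4$ and $3\cdot4^{-1/3}<2$.
\end{proof}

The proof shows why the extension must be large. If it is less degenerate than $P_n$, then it has to list at least $g(n,k)$ of the permutation matrices individually, just as the simplex does.

\begin{cor}
\label{regimes}
Let $n\ge4$.
\begin{enumerate}[(a)]
\item $\xc_{n-1}(P_n)=n^2$, whereas $(n+1)!/2^n\le\xc_{n-2}(P_n)\le e^{O(n^{2/3})}\,n!/2^n$.
\item If $k=\lfloor\alpha n\rfloor$ for a fixed $\alpha\in(0,1)$, then $\xc_k(P_n)=n!\,e^{-c(\alpha)n+O(\sqrt n)}$, where
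\[
c(\alpha)=(1-\alpha)\ln(1-\alpha)-(2-\alpha)\ln(1-\alpha/2).
\]
\item If $k=o(\sqrt n)$, then $\xc_k(P_n)=(1-o(1))\,n!$.
\end{enumerate}
\end{cor}
\begin{proof}
The first statement of (a) follows from Thm.~\ref{fkpt}. For the second, $g(n,n-2)=(n+1)!/\binom{n+1}{\lfloor (n+1)/2\rfloor}$, and this binomial coefficient lies between $2^{n+1}/(n+2)$ and $2^n$. Part (b) follows from Stirling's formula. For (c), a random permutation matrix vanishes on an $a\times b$ block with probability at least $1-ab/n$, so $g(n,k)\ge(1-ab/n)\,n!$, while the simplex gives $\xc_k(P_n)\le n!$.
\end{proof}

For instance, $P_{20}$ has $400$ facets and degeneracy $19$, and every extension of degeneracy $18$ or less has at least $10!\cdot11!>10^{14}$ facets.

Thm.~\ref{gap} concerns the worst vertex. One might hope that a small extension could at least be nearly non-degenerate at the vertex where an algorithm stops. To rule this out we need a lemma, which is also used in the next section.

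\begin{lem}
\label{pin}
Let $\pi(Q)\subseteq P_n$, and let $w$ be a vertex of $Q$ with $\pi(w)=X_\sigma$ and $\dg(w)\le k\le n-1$. Then there is a set $K$ of $k$ rows with the following property. If $\tau$ agrees with $\sigma$ on $K$, and $G$ is a piece supported on $\tau$, then for every $i$ the sum of row $i$ of $G$ equals the sum of column $\sigma(i)$.
\end{lem}
\begin{proof}
The restrictions of the $n$ functionals $\varphi_{i\sigma(i)}$ to $L(Q)$ have common kernel $L(Q)\cap U_\sigma$, which has codimension at most $k$ in $L(Q)$ by Prop.~\ref{pieces}(c). So some $k$ of them already have this common kernel. Let $K$ be their set of indices. For $\tau$ and $G$ as stated, $\partial G\in L(Q)$ and $\varphi_{i\sigma(i)}(\partial G)=\varphi_{i\tau(i)}(\partial G)=0$ for all $i\in K$. Hence $\partial G\in U_\sigma$, which is the assertion.
\end{proof}

\begin{prop}
\label{onevertex}
Let $1\le m\le n-1$. If an extension of $P_n$ has a vertex of degeneracy at most $n-1-m$ that maps to a permutation matrix, then it has at least $m!$ facets.
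\end{prop}
\begin{proof}
Let the matrix be $X_\sigma$, and take $K$ from Lem.~\ref{pin} with $k=n-1-m$. There are $m!$ permutations $\tau$ that agree with $\sigma$ on $K$ and for which $\sigma^{-1}\tau$ is a single cycle on the other $m+1$ rows. For each such $\tau$, choose a piece $G$ supported on $\tau$ that is non-zero in some row outside $K$. Its row sums $r$ and column sums $c$ satisfy $r_i=c_{\tau(i)}=r_{\sigma^{-1}\tau(i)}$. So $r$ is constant, and hence positive, outside $K$. Thus $G$ determines $\tau$, and there are at least $m!$ pieces.
\end{proof}

By Ex.~\ref{local} this is tight to within a factor $en^2$. In particular, in an extension of polynomial size \emph{every} vertex that maps to a permutation matrix has degeneracy at least $n-O(\log n/\log\log n)$.

\section{An Application to Graph Matching}
Let $E^1$ and $E^2$ be the adjacency matrices of two graphs on $n$ vertices. Graph Matching asks for a permutation matrix $x$ that minimizes the Frobenius norm $\norm{E^1x-xE^2}$. Following \cite{Byrnes}, Prop.~3.1, we pose it in the form (I) with
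\[
f(x)=E^1x\bullet xE^2+\mu\norm{x}^2,
\]
where $\bullet$ is the trace inner product and $\mu$ is large enough to make $f$ strictly convex. On permutation matrices $f$ differs from $-\frac12\norm{E^1x-xE^2}^2$ by a constant, so its maximizers over $P_n$ are exactly the optimal matchings.

In view of Thm.~\ref{gap}, one might settle for a surrogate that is right on most instances. Call $Q$ an \emph{inner surrogate} if $\pi(Q)\subseteq P_n$. We fix it before seeing the instance, and say that it \emph{succeeds} if (II) has the same optimal value as (I). For $n\ge6$ let $E^1$ be a graph with no non-trivial automorphism (see \cite{ER}), and let $E^2=X_\sigma^TE^1X_\sigma$ for a uniformly random $\sigma$. Then $X_\sigma$ is the unique solution of (I). So the probability of success is the fraction of permutation matrices that lie in $\pi(Q)$, and we bound this fraction next.

\begin{thm}
\label{count}
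Let $Q$ be an inner surrogate with at most $N$ facets, where $N\ge4$, and let $0\le k\le n-1$. The number of permutation matrices that are images of vertices of degeneracy at most $k$ is at most
\[
\binom nk\,\frac{n!}{(n-k)!}\,(\log_2N)^{\,n-k}.
\]
\end{thm}
\begin{proof}
For each such matrix $X_\sigma$ choose a set $K_\sigma$ as in Lem.~\ref{pin}. Sort the permutations into classes according to $K_\sigma$ and the restriction of $\sigma$ to $K_\sigma$. There are at most $\binom nk\, n!/(n-k)!$ classes, so it suffices to show that a class $Y$, with common set $K$, has at most $(\log_2N)^{n-k}$ members.

Let $\Gamma$ be the bipartite graph on $R$ and $C$ with the edges $(i,\sigma(i))$ for $i\in R$ and $\sigma\in Y$. The members of $Y$ agree on $K$, so each row in $K$ lies in a component that is a single edge. Let the other components have $m_1,\ldots,m_p$ rows, so that $m_1+\cdots+m_p=n-k$. Each member of $Y$ restricts to a perfect matching of each component.

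Fix a component with $m$ rows, and let $\tau\in Y$. By Prop.~\ref{pieces}(b) some piece $G$ is supported on $\tau$ and is non-zero in a row of this component. Apply Lem.~\ref{pin} to $G$ and to each $\sigma\in Y$ in turn. It shows that the row sum and the column sum of $G$ at the two ends of any edge of $\Gamma$ are equal. So $G$ is non-zero in every row of the component, and $G$ determines the restriction of $\tau$ to the component. Hence the members of $Y$ have at most $\min(N,m!)$ different restrictions to this component.

If $m\le\log_2N$ then $m!\le(\log_2N)^m$, and otherwise $N<2^m\le(\log_2N)^m$. Therefore
\[
|Y|\le\prod_{i=1}^p\min(N,m_i!)\le(\log_2N)^{n-k}.\qedhere
\]
\end{proof}

\begin{cor}
\label{success}
Fix $0\le\alpha<1$ and $0<\beta<1$. Among inner surrogates with degeneracy at most $\alpha n$ and at most $2^{n^\beta}$ facets, the largest probability of success is
\[
(n!)^{-(1-\alpha)(1-\beta)+o(1)}.
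\]
\end{cor}
\begin{proof}
Let $k=\lfloor\alpha n\rfloor$. By Prop.~\ref{pieces}(a) and Thm.~\ref{count}, the number of permutation matrices in $\pi(Q)$ is at most $2^nn^kn^{\beta(n-k)}=(n!)^{\alpha+(1-\alpha)\beta+o(1)}$.

For the converse, put $m=\lfloor n^\beta/(2\log_2n)\rfloor$ and $q=\lfloor(n-k-1)/m\rfloor$. Let $Q$ be the product of $P_{k+1}$ with $q$ simplices, each having $m!$ vertices. Map it to block diagonal matrices, sending each simplex onto a copy of $P_m$ and using the identity matrix in any remaining rows. Degeneracies add under products, so $\dg(Q)\le k$. For large $n$ the number of facets is at most $n^2+n\,2^{n^\beta/2}\le2^{n^\beta}$. The image contains $(k+1)!\,(m!)^q=(n!)^{\alpha+(1-\alpha)\beta+o(1)}$ permutation matrices.
\end{proof}

Letting $\beta\to0$, an inner surrogate of polynomial size and degeneracy at most $\alpha n$ succeeds with probability at most $(n!)^{\alpha-1+o(1)}$. Up to the $o(1)$ term, this is no better than fixing all but $\lfloor\alpha n\rfloor+1$ of the assignments in advance and using the resulting face of $P_n$.

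The surrogate of \cite{Byrnes} is non-degenerate, has at most $n^2$ facets, and solves every instance once its perturbation is small enough. It escapes our bounds because it lies slightly off $P_n$ and recovers the answer from the optimal basis rather than through an affine map. Our results also place no restriction on reformulations that change the objective, for example by replacing constraints with penalty terms.

\section{Conclusions}
We asked whether the degeneracy of the assignment polytope can be reduced by a surrogate that is exact for every convex objective. Thm.~\ref{gap} shows that the price of any reduction is factorial. The least number of facets jumps from $n^2$ to $n!/2^{n+o(n)}$ when the degeneracy falls from $n-1$ to $n-2$, and it is $(1-o(1))\,n!$ once the degeneracy is $o(\sqrt n)$. For Graph Matching, Cor.~\ref{success} shows that a small surrogate whose degeneracy is lower by a constant factor cannot even retain a noticeable fraction of the permutations. In this sense it is essential that the perturbation method of \cite{Byrnes} is inexact.

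Two questions remain. We have not determined $\xc_k(P_n)$ exactly. The lower bound counts only those pieces that are multiples of permutation matrices, and we do not know whether the factor $e^{O(n^{2/3})}$ in the upper bound is needed. It would also be interesting to know which other degenerate transportation polytopes have a gap of this kind.

\end{document}
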